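# The similarity of multi-photon states in dilute random circuits and the limit law of Gaussian permanents

Claude

*Autonomous unpublished manuscript*

## Abstract

Photonic metric learning compares two data points through the similarity $S=\sum_z\sqrt{p(z)q(z)}$ of their photon-counting distributions. Few-photon experiments indicate that adding photons improves class separation, but they leave the behaviour at large photon number open. Here we determine it for $n$ indistinguishable photons, one per input mode, in a lossless Haar-random circuit with $m\gtrsim n^{13/6}$ modes. For every pair of inputs, with high probability, $S$ is within absolute constant factors of $(1+n^{1/3}\Delta)^{-1/4}$, where $\Delta$ is the fraction of one input's light outside the modes of the other. For distinguishable photons, $S$ instead approaches $e^{-\Delta/4}$, so interference is what makes the separation grow. The proof also gives the limit law of the permanent of an $n\times n$ complex Gaussian matrix: $\log(|\mathrm{Per}|^2/n!)$ is asymptotically normal with mean $-\frac16\log n$ and variance $\frac13\log n$. Both are one third of their values for the determinant.

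## Introduction

The photon number is one of the few resources of a programmable interferometer that can be increased without redesigning the chip. Wang, Yin, Haug and co-workers recently asked what this resource offers to machine learning [1]. For unitary learning they gave an answer through the rank of a quantum Fisher information matrix. For metric learning they observed better class separation with more photons, in simulations with up to five photons and in experiments with two. Related studies address kernel geometry at small photon numbers [2] and trainability [3].

A rank does not say how far apart two output distributions are. It therefore cannot decide whether class separation keeps improving, how fast it improves, or whether interference is responsible.

These questions lead to an old problem in random matrix theory. The similarity used in Ref. [1] sums absolute values of permanents, so it depends on their fractional moments. Even moments can be studied algebraically [4–6], and the Hermite expansion of $|\mathrm{Per}|^2$ describes its sensitivity to noise in mean square [7]. Anticoncentration results bound the typical permanent from below [8,9]. Aaronson and Arkhipov suggested a lognormal law by analogy with the determinant [4,10]. To our knowledge, neither a limit law nor the order of the fractional moments has been established.

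In this work we find both. We also treat two arbitrarily correlated permanents, which yields the similarity of any two inputs to a dilute random circuit up to constant factors. The main text states the results, and complete proofs are given in Methods.

## Multi-photon similarity law

As in Ref. [1], a data point is encoded by an interferometer acting on $n$ photons in distinct modes. Its state is specified by an $m\times n$ isometry $A$, whose columns are the modes of the photons. For two data points $A$ and $B$, define

$$
W=A^\dagger B,\qquad \Delta=1-\frac1n\operatorname{tr}W^\dagger W\in[0,1].
$$

Thus $\Delta$ is the mean squared sine of the principal angles between the two occupied subspaces.

Each state passes through a lossless circuit $U\in\mathrm U(m)$, followed by photon counting. Let $p,q$ be the two output distributions and $S=\sum_z\sqrt{p(z)q(z)}$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge C$ and $m\ge Cn^{13/6}$, fix any two inputs, and let $U$ be Haar random. With probability at least $1-2\exp(-cm/n^{13/6})$,*

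$$
c\,(1+n^{1/3}\Delta)^{-1/4}\le S\le C\,(1+n^{1/3}\Delta)^{-1/4}. \tag{1}
$$

*The same bounds hold for $\mathbb ES$.*

Up to constants, a single number summarizes the whole overlap matrix $W$. Inputs in orthogonal modes have similarity of order $n^{-1/12}$.

The state fidelity behaves very differently. For $W=\sqrt{1-\Delta}\,I$ it equals $(1-\Delta)^n$ and vanishes once $\Delta\gg1/n$. The measured similarity remains of constant order up to $\Delta\sim n^{-1/3}$, and decays only polynomially beyond that scale.

The randomness may also come from the data. Suppose the distribution of a test pair is invariant under $(A,B)\mapsto(U'A,U'B)$ for every unitary $U'$. Then Eq. (1) holds with the stated probability for every circuit chosen independently of that pair, however it was trained.

## Separating classes with multi-photon states

To isolate the role of interference, keep the same inputs and circuit but make the photons mutually distinguishable. The detectors still record only occupation numbers. Call the resulting similarity $S_{\rm dist}$.

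**Proposition 2.** *If $n\to\infty$, $m/n^2\to\infty$ and $U$ is Haar random, then $S_{\rm dist}-e^{-\Delta/4}\to0$ in probability, uniformly over the inputs.*

The similarity of distinguishable photons therefore has a floor of $e^{-1/4}\approx0.78$. For indistinguishable photons it tends to zero at every fixed $\Delta>0$. This has a direct meaning for classification from a single shot.

**Corollary 3.** *In the setting of Theorem 1, let one of the two inputs be sent with equal probability. A classifier receives $U,A,B$ and one photon-counting outcome. Averaged over $U$, every classifier has error at least $c(1+n^{1/3}\Delta)^{-1/2}$. A randomized classical polynomial-time classifier has error at most $C(1+n^{1/3}\Delta)^{-1/4}$.*

Vanishing error is thus attainable exactly when $n^{1/3}\Delta\to\infty$. The efficient classifier uses singular values and evaluates no permanent.

## Fluctuations of multi-photon amplitudes

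A Ginibre matrix has independent circular complex Gaussian entries of unit variance. In a dilute random circuit, output amplitudes are approximated by rescaled permanents of such matrices. We write $\asymp$ for equality up to constant factors.

**Theorem 4.** *For an $n\times n$ complex Ginibre matrix $\mathbf X$, as $n\to\infty$,*

$$
\frac{\log\big(|\mathrm{Per}\,\mathbf X|^2/n!\big)+\frac16\log n}{\sqrt{\frac13\log n}}\ \Longrightarrow\ \mathcal N(0,1). \tag{2}
$$

*For every fixed $s\in(0,1)$,*

$$
\mathbb E|\mathrm{Per}\,\mathbf X|^{2s}\asymp (n!)^s\,n^{-s(1-s)/6}. \tag{3}
$$

The typical modulus of the permanent is $\sqrt{n!}\,n^{-1/12+o(1)}$, whereas that of the determinant is $\sqrt{n!}\,n^{-1/4+o(1)}$. The two nevertheless have identical second and fourth absolute moments [4].

The proofs have three steps. First, apart from one Gaussian factor, the permanent is approximated by a function of singular values. Second, this function is compared with the partition function of a bipartite spherical spin glass at its critical temperature. Third, a recursion for bosonic occupation numbers shows that the free energy has Hermite weight at least about $1/d$ in each bidegree $(d,d)$, in a cumulative sense, up to $d\sim n^{1/3}$. A convexity theorem of Chen [11] turns these estimates into two-sided bounds.

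Logarithmic fluctuations of critical spherical spin glasses are known [12,13]. Comparison with a spherical model through a conditional second moment was used for the critical Sherrington–Kirkpatrick model by Du and Huang [14]. Unitary-group duality was applied to moments of permanents by Nezami [5].

## Discussion

In dilute random circuits, the separation between different inputs keeps growing with the photon number, and it does so because of interference. Its rate is slow: the similarity at fixed $\Delta$ falls as $n^{-1/12}$, while the smallest mismatch resolved by one shot falls as $n^{-1/3}$.

The comparison in Proposition 2 keeps the encoding fixed. It is not an advantage over all classical strategies. For example, placing all $n$ photons in one mode raises the single-photon similarity to the $n$th power. Our bounds also do not constrain circuits trained on structured data, and they make no quantitative prediction at the few-photon sizes of Ref. [1].

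Two questions remain open. One is whether the exponents persist when $m$ is proportional to $n$, where collisions are common. The other is to identify the limiting crossover function at $\Delta\sim n^{-1/3}$.

## Methods

### Notation and standard facts

Throughout, $n$ is large, $c,C$ are absolute constants that may change, and $(a)_k$ is the rising factorial. Put

$$N=n-1,\qquad M=n-\tfrac12 .$$

Let $X$ be an $N\times n$ Ginibre matrix. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $XX^\dagger/M$, and put $\epsilon=(4-\lambda_{\max})_+$. We write $s_\mu$ for Schur polynomials and $h_k=s_{(k)}$. We use the following known facts.

**(F1)** With products over the cells of $\mu$, of content $\kappa$ and hook length $\ell$ [15],
$$s_\mu(1^D)=\prod\frac{D+\kappa}{\ell},\qquad \mathbb Es_\mu(XX^\dagger)=\prod\frac{(N+\kappa)(n+\kappa)}{\ell}.$$

**(F2)** The moments $D_k=\mathbb E\sum_i\lambda_i^k$ satisfy, for $k\ge1$ [16],
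$$(k+2)D_{k+1}=(4k+2)D_k+(k-1)(k^2-1)M^{-2}D_{k-1}.$$

**(F3)** $\Pr(\epsilon>y)\le Ce^{-cn^2y^3}$ [17]. In particular, $\|\epsilon\|_2\le Cn^{-2/3}$.

**(F4)** The eigenvalues form a determinantal process with Hermitian kernel. Hence $\operatorname{Var}\sum_if(\lambda_i)\le\mathbb E\sum_if(\lambda_i)^2$.

**(F5)** For an $n\times n$ Ginibre matrix, $\mathbb E|\mathrm{Per}|^2=n!$ and $\mathbb E|\mathrm{Per}|^4=(n+1)(n!)^2$ [4].

**(F6)** If $F$ is a convex Lipschitz function of a Gaussian vector, then $\phi(s)=s^{-1}\log\mathbb Ee^{sF}$ is convex on $[0,\infty)$ [11]. Here $\phi(0)=\mathbb EF$ and $\phi'(0)=\frac12\operatorname{Var}F$. Comparing $s=0,1,2$ gives

$$
\mathbb EF+\tfrac12\operatorname{Var}F\ \le\ \log\mathbb Ee^{F}\ \le\ \tfrac12\mathbb EF+\tfrac14\log\mathbb Ee^{2F}. \tag{4}
$$

Define

$$H_k=\mathbb Eh_k(\lambda)=\frac{(N)_k(n)_k}{k!\,M^k},\qquad L_k=\frac{h_k(\lambda)}{H_k},\qquad L=L_N.$$

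The ratios $z_k=h_k/h_{k-1}$ are nonincreasing, since $h_k^2-h_{k-1}h_{k+1}=s_{(k,k)}\ge0$. They also satisfy $z_k\ge\lambda_{\max}$. Moreover,

$$\frac{H_{k+1}}{H_k}=\frac{(M+k)^2-\frac14}{(k+1)M}.$$

The reciprocal of this ratio is at least $\frac14\big(1-\frac{(k-M)^2}{(k+M)^2}\big)$. Hence, for all $k\ge0$,

$$
L_{k+1}/L_k\ge1-\epsilon/4-(k-M)^2/M^2. \tag{5}
$$

For $N\le k\le2N$ the ratio equals $4+(k-M)^2/(kM)+O(1/n)$. Hence, for $0\le J\le N$,

$$
cJ^3/n^2-C\le\log\big(4^{-J}H_{N+J}/H_N\big)\le CJ^3/n^2+C. \tag{6}
$$

### From circuits to Gaussian matrices

Let $\mathbf X,\mathbf Y$ be jointly circular Gaussian $n\times n$ Ginibre matrices with $\mathbb E\,\overline{\mathbf X}_{ia}\mathbf Y_{jb}=\delta_{ij}W_{ab}$.

**Lemma 5.** *For $m\ge4n^2$,*

$$\mathbb ES=\frac{\mathbb E|\mathrm{Per}\,\mathbf X||\mathrm{Per}\,\mathbf Y|}{n!}+O\Big(\frac n{\sqrt m}\Big),\qquad \Pr(|S-\mathbb ES|>y)\le2e^{-cmy^2/n^2}.$$

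*The same holds for $S_{\rm dist}$, with $|\mathrm{Per}\,\mathbf X|^2$ replaced by $\mathrm{Per}(|\mathbf X_{ia}|^2)$, and likewise for $\mathbf Y$.*

*Proof.* Regard states as vectors in $(\mathbb C^m)^{\otimes n}$, and let $\Pi_z$ project onto the occupation pattern $z$. Both similarities have the form $\sum_z\|\Pi_z\Psi\|\|\Pi_z\Psi'\|$. By Cauchy–Schwarz, replacing $\Psi$ by $\Phi$ changes this by at most $\|\Psi-\Phi\|\|\Psi'\|$. The similarity is therefore $2n$-Lipschitz in $U$, and the tail bound is concentration of measure on $\mathrm U(m)$ [18].

Restrict $U$ to a $2n$-dimensional subspace containing both inputs. This gives a Haar isometry $Q$. Couple it to an $m\times2n$ Ginibre matrix by the polar decomposition $G=\sqrt m\,QR$, where $R>0$ is independent of $Q$. For an input state $\psi$, set $\Psi=Q^{\otimes n}\psi$ and $\Phi=(QR)^{\otimes n}\psi$.

For bosons, unitary invariance and Schur's lemma give $\mathbb E\|\Phi\|^2=(m)_n/m^n$ and $\mathbb E\langle\Psi,\Phi\rangle=\mathbb ER_{11}^n$. For distinguishable photons these expectations are $1$ and $\mathbb E\prod_{i\le n}R_{ii}$. Jensen's inequality gives

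$$\mathbb E\log R_{11}\ge-\tfrac12\log\mathbb E(R^{-2})_{11}=\tfrac12\log(1-2n/m).$$

So in both cases $\mathbb E\langle\Psi,\Phi\rangle\ge(1-2n/m)^{n/2}$, and

$$\mathbb E\|\Psi-\Phi\|^2=O(n^2/m). \tag{7}$$

For a collision-free $z$, the selected rows of $GA$ and $GB$ are distributed as $\mathbf X,\mathbf Y$. The weight $\|\Pi_z\Phi\|^2$ is $m^{-n}|\mathrm{Per}\,\mathbf X|^2$, or its distinguishable counterpart. These outcomes have total expected weight $\binom mn n!/m^n=1-O(n^2/m)$. By Cauchy–Schwarz, the remaining outcomes contribute $O(n^2/m)$. ∎

Let $X,Y$ be the first $N$ rows of $\mathbf X,\mathbf Y$. Define

$$V(X)=\frac1{n!}\sum_{a=1}^n|\mathrm{Per}\,X_{(a)}|^2,$$

where $X_{(a)}$ omits column $a$. Expand the two permanents along their last rows. Given $X,Y$, they are jointly circular Gaussian with variances $n!V(X)$ and $n!V(Y)$. Hence

$$|\mathrm{Per}\,\mathbf X|^2/n!=\xi\,V(X), \tag{8}$$

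with $\xi$ a standard exponential variable independent of $X$. By (F5), $\mathbb EV=1$ and $\mathbb EV^2\le n$.

The moduli of two jointly circular Gaussians are nonnegatively correlated, because the conditional mean of either is nondecreasing in the other. Together with Cauchy–Schwarz, this gives

$$\frac\pi4\,\mathbb E\sqrt{V(X)V(Y)}\le\frac{\mathbb E|\mathrm{Per}\,\mathbf X||\mathrm{Per}\,\mathbf Y|}{n!}\le\mathbb E\sqrt{V(X)V(Y)}. \tag{9}$$

### From permanents to singular values

**Lemma 6.** *$\mathbb E[V\mid\lambda]=L$, and $\mathbb E(\sqrt V-\sqrt L)^2\le Cn^{-1/3}\log^4n$.*

*Proof.* Let $\Gamma=\mathrm{Sym}^N(X)$. Let $\Pi$ project onto the $n$ collision-free basis states of $\mathrm{Sym}^N(\mathbb C^n)$. Then

$$n!V=\langle1^N|\Gamma\,\Pi\,\Gamma^\dagger|1^N\rangle.$$

Conditioning on $\lambda$ averages $X$ over independent left and right unitaries. By Schur's lemma, $\mathbb E[V\mid\lambda]$ is proportional to $h_N(\lambda)$. It has mean one, so it equals $L$.

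*Conditional second moment.* The space $\mathrm{Sym}^N\otimes\mathrm{Sym}^N$ is the multiplicity-free sum of the representations $(N+J,N-J)$, $0\le J\le N$. Put $\pi_J=s_{(N+J,N-J)}/h_N^2$. Let $a_J$ and $a'_J$ be the weights of $|1^N\rangle^{\otimes2}$ and $(\Pi/n)^{\otimes2}$ in these components. Schur's lemma gives

$$\frac{\mathbb E[V^2\mid\lambda]}{L^2}=\sum_J\rho_J\,\pi_J(\lambda),\qquad \rho_J=\frac{a_Ja'_J}{\pi_J(1^N)\,\pi_J(1^n)}. \tag{10}$$

By Howe duality [19], $J$ is the spin of the $\mathrm{SU}(2)$ that mixes the two copies, and our states have spin projection zero. In the spin-$J$ component, a rotation by $\theta$ about the $y$ axis has expectation $P_J(\cos\theta)$, where $P_J$ is the Legendre polynomial.

In a product of two Fock states, a mode occupied once in each copy contributes a factor $\cos\theta$ to this expectation. A mode occupied in only one copy contributes $\cos(\theta/2)$. Therefore

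$$\sum_Ja_JP_J(x)=x^N,\qquad \sum_Ja'_JP_J(x)=\frac{x^N}{n}+\frac{n-1}{n}\cdot\frac{x^{N-1}+x^N}{2}.$$

Thus $\rho_J=0$ unless $J\equiv N\pmod2$. For $J$ of this parity,

$$a_J=\frac{(2J+1)N!}{(N-J)!!\,(N+J+1)!!},\qquad a'_J=\frac{n+1}{2n}\,a_J.$$

*Small spins.* Write $\alpha_J=a_J/(2J+1)$ and $\beta_J=\pi_J(1^D)/(2J+1)$, with $D\in\{N,n\}$. The first nonzero $\alpha_J$ is $(1+O(1/n))/N$. By (F1), $\beta_0=(1+O(1/n))/(2N)$. The successive ratios are

$$\frac{\alpha_{J+2}}{\alpha_J}=\frac{N-J}{N+J+3},\qquad \frac{\beta_{J+1}}{\beta_J}=\frac{(D+N+J)(N-J)}{(D+N-J-2)(N+J+2)}.$$

For $J\le N/2$, their logarithms are $-(2J+3)/N$ and $-(J+1)/N$, up to $O((J+1)/n^2+J^3/n^3)$. The leading terms cancel in $\rho_J$, leaving

$$\rho_J=2\exp O(1/n+J^4/n^3)\qquad(J\equiv N,\ J\le N/2). \tag{11}$$

The components with $J\equiv N$ form the symmetric square. Hence

$$2\sum_{J\equiv N}\pi_J(\lambda)=1+\frac{h_N(\lambda_1^2,\dots,\lambda_N^2)}{h_N(\lambda)^2}\le1+\frac{\lambda_{\max}^N}{h_N(\lambda)}. \tag{12}$$

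By (F2), $D_{k+1}\le4D_k+D_{k-1}$ for $k\le N$, so $D_N\le n5^N$. Stirling's formula gives $H_N=(16/e)^Nn^{O(1)}$, and $16/e>5$. Thus $\mathbb E[L\lambda_{\max}^N/h_N]\le D_N/H_N\le e^{-cn}$.

*Large spins.* Let $J_0=\lceil n^{2/3}\log n\rceil$ and

$$\mathcal G=\{L_{N+J_0}\le e^{J_0^3/n^2}L\}.$$

Since $\mathbb EL_{N+J_0}=1$, we have $\mathbb E[L;\mathcal G^c]\le e^{-\log^3n}$. On $\mathcal G$, monotonicity of $z_k$ and Eq. (6) give, for $J\ge J_0$,

$$h_{N+J}/h_N\le(h_{N+J_0}/h_N)^{J/J_0}\le4^Je^{CJJ_0^2/n^2}.$$

By (F1), $\mathbb Es_{(N+J,N-J)}(\lambda)\ge(c/n)H_{N+J}H_{N-J}$. Equation (10) and $\mathbb EV^2\le n$ then imply

$$\rho_J\le Cn^2H_N^2/(H_{N+J}H_{N-J}).$$

Using $s_{(N+J,N-J)}\le h_{N+J}h_{N-J}$ and Eq. (6), we obtain

$$\rho_J\,\mathbb E[L\pi_J;\mathcal G]\le Cn^2\,4^Je^{CJJ_0^2/n^2}\frac{H_N}{H_{N+J}}\le Cn^2e^{(CJJ_0^2-cJ^3)/n^2}.$$

This is at most $n^{-10}$ for $J\ge C'J_0$, with $C'$ a large constant.

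Combining this with Eqs. (10)–(12) gives $\mathbb E[(V-L)^2/L;\mathcal G]\le CJ_0^4/n^3$. Finally, bound $(\sqrt V-\sqrt L)^2$ by $(V-L)^2/L$ on $\mathcal G$ and by $V+L$ on $\mathcal G^c$. Since $\mathcal G$ depends only on $\lambda$, the second part contributes $2\mathbb E[L;\mathcal G^c]$. ∎

### A convex free energy

For independent uniform unit vectors $u\in\mathbb C^N$ and $v\in\mathbb C^n$, define

$$Z_t(X)=\mathbb E_{u,v}\exp\big(2\sqrt t\,\mathrm{Re}\,u^\dagger Xv-t\big)=\sum_{k\ge0}e^{-t}\frac{t^k}{k!}L_k(X). \tag{13}$$

The second equality follows from $\mathbb E_{u,v}|u^\dagger Xv|^{2k}=k!L_k$. The first expression shows that $F_t=\log Z_t$ is convex and Lipschitz in $X$, and that $\mathbb EZ_t=1$.

Integrating over the Gaussian matrices first and then expanding the exponential gives

$$\mathbb EZ_t(X)Z_t(Y)=\sum_{k\ge0}\frac{t^{2k}}{(N)_k(n)_k}\,\mathbb E_v\|Wv\|^{2k}.$$

For $t\le N$ this implies

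$$\mathbb EZ_t^2\le\min\Big(n,\frac N{N-t}\Big),\qquad \mathbb EZ_t(X)Z_t(Y)\le\frac2\Delta\quad\text{if }n\Delta\ge4. \tag{14}$$

The first bound follows by comparison with geometric series. For the second, the sum is at most $\mathbb E(\sum_a\tau_a|v_a|^2)^{-1}$, where $\tau_a\in[0,1]$ are the eigenvalues of $I-W^\dagger W$. The vector $\tau$ dominates a convex combination of zero–one vectors with $l=\lfloor n\Delta\rfloor$ ones. By convexity the expectation is at most $\mathbb E(\sum_{a\le l}|v_a|^2)^{-1}=(n-1)/(l-1)\le2/\Delta$.

**Lemma 7.** *Let $\omega=n^{5/9}$. There is a function $\eta(X)\ge0$ with $\mathbb E\eta\le n^{-10}$ such that*

$$L\le3Z_N+\eta,\qquad Z_{N-\omega}\le2L+\eta.$$

*Proof.* Suppose $\epsilon\le n^{-3/5}$. Equation (5) gives $L_{k'}\ge(1-o(1))L_k$ whenever $N-2\omega\le k\le k'\le N+\omega$.

For $t=N$, the Poisson weight of $[N,N+\omega]$ in Eq. (13) tends to $1/2$. This proves the first bound. For $t=N-\omega$, the terms outside $[N-2\omega,N]$ have total expectation at most $2e^{-cn^{1/9}}$. This proves the second.

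The event $\epsilon>n^{-3/5}$ has probability at most $Ce^{-cn^{1/5}}$ by (F3). Both $L$ and $Z_{N-\omega}$ have second moment at most $n$, so their values on this event can be included in $\eta$. ∎

Let $\langle\cdot\rangle$ denote the average over $k$ with weights $e^{-t}t^kL_k/(k!Z_t)$.

**Lemma 8.** *For $N-n^{2/3}\le t\le N$,*

$$\mathbb E\langle(k-M)^2\rangle\le Cn^{4/3},\qquad \mathbb EF_t\ge-\tfrac16\log n-C.$$

*Proof.* Equation (4) and $\mathbb EZ_t=1$ give

$$-\tfrac12\log\mathbb EZ_t^2\le\mathbb EF_t\le-\tfrac12\operatorname{Var}F_t. \tag{15}$$

By Eq. (14), $\|F_t\|_2\le C\log n$.

For $a=\pm n^{-1/2}$, we have $\langle e^{a(k-t)}\rangle=e^{t(e^a-1-a)}Z_{te^a}/Z_t\le CZ_{te^a}/Z_t$. Jensen's inequality for the convex function $y\mapsto\cosh\sqrt y$ yields

$$\sqrt{\langle(k-t)^2\rangle/n}\le C+\log_+(Z_{te^{a}}+Z_{te^{-a}})+|F_t|.$$

The middle term has bounded second moment, because each $Z$ has mean one. Thus $\mathbb E\langle(k-t)^2\rangle\le Cn\log^2n$, which proves the first claim.

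At $t=N-n^{2/3}$, Eqs. (14) and (15) give $\mathbb EF_t\ge-\frac16\log n$. By Eq. (5),

$$\partial_tF_t=\langle L_{k+1}/L_k\rangle-1\ge-\epsilon/4-\langle(k-M)^2\rangle/M^2.$$

The right side has expectation at least $-Cn^{-2/3}$. Integration in $t$ proves the second claim. ∎

### Correlations of the free energy

Let $\chi_j(2\cos\theta)=\sin((j+1)\theta)/\sin\theta$. These monic polynomials are orthonormal for the semicircle law on $[-2,2]$, where $|\chi_j|\le\chi_j(2)=j+1$. Their products have nonnegative coefficients in the basis $\{\chi_l\}$.

Put $x_i=\lambda_i-2$ and $T(f)=\sum_i\lambda_if(x_i)$. Note that $\mathbb ET(1)=M-1/(4M)$.

**Lemma 9.** *The numbers $b_j=\mathbb ET(\chi_j)/\mathbb ET(1)$ satisfy $0\le b_j\le Cj^4/n^2$ for $1\le j\le2n^{1/3}$.*

*Proof.* Checking powers of $x+2$ shows that (F2) gives, for every polynomial $f$,

$$\mathbb ET\big((x^2-4)f'+3xf\big)=M^{-2}\,\mathbb ET\big((x+2)^2f'''+5(x+2)f''+3f'\big).$$

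For $f=\chi_j'$, the polynomial on the left is $j(j+2)\chi_j$. To expand the right side, use

$$\chi_j'=\sum_{l<j,\ j-l\text{ odd}}(l+1)\chi_l,\qquad (x+2)\chi_l=\chi_{l+1}+2\chi_l+\chi_{l-1},$$

with $\chi_{-1}=0$. The polynomial on the right then has degree below $j$, and its coefficient of $\chi_l$ lies in $[0,C(l+1)j^6]$. By induction,

$$0\le b_j\le Cj^4n^{-2}B_{j-1},\qquad B_j:=\sum_{l\le j}(l+1)b_l .$$

Hence $B_j\le B_{j-1}(1+Cj^5/n^2)$. As $B_0=1$, we get $B_j\le e^{Cj^6/n^2}=O(1)$. ∎

**Lemma 10.** *Let $N-n^{2/3}\le t\le N$, $F=F_t$ and $K=\min(1/\Delta,n^{1/3})$. Then*

$$\operatorname{Cov}(F(X),F(Y))\ge\log K-C.$$

*Proof.* **Step 1: Hermite weights.** Since $F$ is invariant under phases, its complex Hermite expansion contains only bidegrees $(d,d)$. Let $w_d$ be the squared norm of the component of bidegree $(d,d)$.

The kernel of this component is an operator on

$$\mathrm{Sym}^d(\mathbb C^N\otimes\mathbb C^n)=\bigoplus_{\mu\vdash d}\mathbb S_\mu(\mathbb C^N)\otimes\mathbb S_\mu(\mathbb C^n).$$

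It commutes with $\mathrm U(N)\times\mathrm U(n)$, so it is scalar on each summand. Write $w_d=\sum_{\mu\vdash d}w_\mu$ accordingly. Gaussian conditional expectation acts on both sides of the kernel by the symmetric power of $I\otimes W$. Consequently,

$$\operatorname{Cov}(F(X),F(Y))=\sum_{\mu\ne\emptyset}w_\mu\,\frac{s_\mu(W^\dagger W)}{s_\mu(1^n)}.$$

For $\mu\vdash d$, the ratio is an average of monomials $\prod_a(1-\tau_a)^{k_a}$, in which each $k_a$ has mean $d/n$. Each monomial is nonnegative and at least $1-\sum_ak_a\tau_a$. Therefore

$$\operatorname{Cov}(F(X),F(Y))\ge\sum_{d\ge1}w_d(1-d\Delta)_+. \tag{16}$$

**Step 2: Occupation numbers.** Define

$$\nu_i^{(k)}=\lambda_i\partial_i\log h_k=\sum_{a=1}^k\frac{\lambda_i^a}{z_kz_{k-1}\cdots z_{k-a+1}} .$$

These numbers sum to $k$, and $\lambda_i\partial_iF=\langle\nu_i^{(k)}\rangle$. They increase with $k$, because $z_k$ decreases. They also obey $z_k\nu_i^{(k)}=\lambda_i(1+\nu_i^{(k-1)})$. For $k\ge1$ it follows that

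$$(z_k-\lambda_i)\nu_i^{(k)}=\lambda_i(1-\delta_i),\qquad\delta_i\ge0,\quad\sum_i\delta_i=1, \tag{17}$$

where $\delta_i=\nu_i^{(k)}-\nu_i^{(k-1)}$.

Set $f_j=\sum_{l<j}(j-l)\chi_l$ and $g_j=\sum_{l<j}(j-l)f_l$. The three-term recurrence gives

$$(2-x)f_j=j+1-\chi_j,\qquad(2-x)g_j=f_j(2)-f_j.$$

In particular, $f_j$ and $g_j$ are nonnegative on $[-2,\infty)$. We claim that

$$\sum_i\nu_i^{(k)}\chi_j(x_i)\ge k(j+1)-T(f_j)-\epsilon\big(|kf_j(2)-T(g_j)|+4g_j(2)\big). \tag{18}$$

This is immediate for $k=0$. For $k\ge1$, the left side equals $k(j+1)-\sum_i\nu_i^{(k)}(4-\lambda_i)f_j(x_i)$. There are two cases.

- If $z_k\ge4$, Eq. (17) gives $\nu_i^{(k)}(4-\lambda_i)\le\lambda_i$, and the claim follows.
- If $z_k<4$, then all $\lambda_i<4$ and $4-z_k\le\epsilon$. Equation (17) gives
$$\lambda_i(1-\delta_i)\le\nu_i^{(k)}(4-\lambda_i)\le\lambda_i+\epsilon\nu_i^{(k)}.$$
The upper bound leaves an error $\epsilon\sum_i\nu_i^{(k)}f_j(x_i)$. The lower bound controls it, because
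$$\sum_i\nu_i^{(k)}f_j(x_i)=kf_j(2)-\sum_i\nu_i^{(k)}(4-\lambda_i)g_j(x_i)\le kf_j(2)-T(g_j)+4g_j(2).$$

**Step 3: Averaging.** Let $d=j+1\le n^{1/3}$. Lemma 9 gives $\mathbb ET(f_j)\le M(j+Cd^6/n^2)$.

The coefficients of $g_j$ in the basis $\{\chi_l\}$ lie in $[0,d^3]$, and the coefficient of $\chi_0$ is $f_j(2)-j(j+1)/2$. Also $f_j(2)\le d^3$ and $g_j(2)\le d^5$. Lemma 9 therefore gives

$$|Mf_j(2)-\mathbb ET(g_j)|\le Cnd^2.$$

The polynomial $(x+2)g_j^2$ has nonnegative coefficients in the same basis. Its semicircle mean is at most $4d^7$, and its value at $2$ is at most $4d^{10}$. By (F4) and Lemma 9,

$$\operatorname{Var}T(g_j)\le\mathbb ET\big((x+2)g_j^2\big)\le Cn(d^7+d^{13}/n^2)\le Cn^2d^4.$$

Together with Lemma 8, this shows that the factor multiplying $\epsilon$ in Eq. (18) has root mean square at most $Cnd^2$ under $\mathbb E\langle\cdot\rangle$. Average Eq. (18), using Cauchy–Schwarz, (F3) and $\mathbb E\langle k\rangle\ge M-Cn^{2/3}$. The result is

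$$\frac1M\,\mathbb E\sum_i\lambda_i\,\partial_iF\;\chi_{d-1}(x_i)\ge1-Cdn^{-1/3}. \tag{19}$$

**Step 4: Isolating one degree.** On real spectral functions, the Gaussian Dirichlet form is

$$\mathcal E(F,G)=\mathbb E\sum_{i,a}\frac{\partial F}{\partial X_{ia}}\frac{\partial G}{\partial\overline X_{ia}}=\frac1M\,\mathbb E\sum_i\lambda_i\,\partial_iF\,\partial_iG .$$

Different Hermite components are orthogonal for $\mathcal E$. In bidegree $(d,d)$ it equals $d$ times the $L^2$ inner product.

Take $G=\sum_i\int_0^{x_i}\chi_{d-1}$. Equation (19) states that $\mathcal E(F,G)\ge1-Cdn^{-1/3}$. Since $\chi_{d-1}^2=\sum_{l<d}\chi_{2l}$, Lemma 9 gives

$$\mathcal E(G,G)\le1+Cd^5/n^2.$$

The highest Hermite component $G_d$ is the Wick ordering of $\operatorname{tr}(XX^\dagger)^d/(dM^d)$. In the Wick expansion of the squared norm of the ordered trace, all terms are nonnegative. The $d$ cyclic pairings contribute $(Nn)^d$ each. Hence

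$$\mathcal E(G_d,G_d)\ge(Nn/M^2)^d\ge1-d/n^2,\qquad \mathcal E(G-G_d,G-G_d)\le Cd^5/n^2.$$

Put $\Sigma_d=\sum_{l\le d}lw_l$. Cauchy–Schwarz now gives

$$1-Cdn^{-1/3}\le\sqrt{dw_d\,(1+Cd^5/n^2)}+\sqrt{\Sigma_{d-1}\,Cd^5/n^2}.$$

So for each $d\le n^{1/3}$, either $\Sigma_{d-1}>d$ or $dw_d\ge1-C_1dn^{-1/3}$, for an absolute constant $C_1$. In both cases, induction yields

$$\Sigma_d\ge\sum_{l=1}^d(1-C_1ln^{-1/3}).$$

The weights $(1/d-1/K)_+$ are nonincreasing in $d$, and $\Delta\le1/K$. Summation by parts in Eq. (16) gives

$$\operatorname{Cov}(F(X),F(Y))\ge\sum_{1\le d\le K}(1-C_1dn^{-1/3})\Big(\frac1d-\frac1K\Big)\ge\log K-1-C_1.\qquad∎$$

Taking $W=I$ shows that $\operatorname{Var}F_t\ge\frac13\log n-C$. Lemma 8 and Eq. (15) supply the matching bounds. Uniformly for $N-n^{2/3}\le t\le N$,

$$\mathbb EF_t=-\tfrac16\log n+O(1),\qquad\operatorname{Var}F_t=\tfrac13\log n+O(1). \tag{20}$$

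### Proof of Theorem 1

The function $\frac12(F_t(X)+F_t(Y))$ is convex and Lipschitz in the underlying Gaussian variables. The lower bound in Eq. (4), Lemma 10 and Eq. (20) give

$$\log\mathbb E\sqrt{Z_t(X)Z_t(Y)}\ge\mathbb EF_t+\frac{\operatorname{Var}F_t+\operatorname{Cov}(F_t(X),F_t(Y))}{4}\ge\frac14\log\frac K{n^{1/3}}-C.$$

If $\Delta\ge n^{-1/3}$, the upper bound in Eq. (4), together with Eqs. (14) and (20), gives

$$\log\mathbb E\sqrt{Z_t(X)Z_t(Y)}\le-\tfrac1{12}\log n+\tfrac14\log(2/\Delta)+C.$$

For smaller $\Delta$, Cauchy–Schwarz gives the upper bound $0$. Thus

$$\mathbb E\sqrt{Z_t(X)Z_t(Y)}\asymp(1+n^{1/3}\Delta)^{-1/4}. \tag{21}$$

The right side is at least $cn^{-1/12}$. Lemma 7 transfers Eq. (21) to $L$, with constant factors and an additive error $O(n^{-5})$. Lemma 6 and Cauchy–Schwarz transfer it to $V$, with error $O(n^{-1/6}\log^2n)$. Equation (9) transfers it to the permanents.

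For $m\ge Cn^{13/6}$ with $C$ large, the error $O(n/\sqrt m)$ in Lemma 5 is a small multiple of $n^{-1/12}$. This proves the bounds on $\mathbb ES$. The tail bound of that lemma, with $y$ a small multiple of $n^{-1/12}$, completes the proof. ∎

### Proof of Proposition 2

We use the lognormal approximation for permanents with positive entries (compare Ref. [21]), which can be checked directly here. Let

$$P=\mathrm{Per}(|\mathbf X_{ia}|^2)/n!,\qquad \gamma=(\|\mathbf X\|_F^2-n^2)/n.$$

The variables $|\mathbf X_{ia}|^2$ are independent standard exponentials. With $\sigma$ a uniform permutation,

$$\mathbb EP^2=\mathbb E\,2^{\mathrm{fix}(\sigma)},\quad \mathbb EPe^{\gamma-1/2}=e^{-n-1/2}(1-\tfrac1n)^{-n^2-n},\quad \mathbb Ee^{2\gamma-1}=e^{-2n-1}(1-\tfrac2n)^{-n^2}.$$

All three tend to $e$. Hence $P-e^{\gamma-1/2}\to0$ in $L^2$, and the same holds for the difference of their square roots.

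Define $\gamma'$ from $\mathbf Y$ in the same way, and let $r_a$ be the singular values of $W$. The variable $\|\mathbf X\|_F^2+\|\mathbf Y\|_F^2$ is a sum of independent exponentials with weights $1\pm r_a$, each repeated $n$ times. Therefore

$$\log\mathbb Ee^{(\gamma+\gamma'-1)/2}=\frac1{4n}\sum_a(1+r_a^2)-\frac12+O(1/n)=-\frac\Delta4+O(1/n).$$

Lemma 5 finishes the proof. ∎

### Proof of Corollary 3

The optimal error is $\frac12\sum_z\min(p(z),q(z))$, which is at least $S^2/4$ by Cauchy–Schwarz. Theorem 1 gives the lower bound.

For the upper bound, the classifier draws $R$ as in Lemma 5 and forms $G=\sqrt m\,QR$. If the outcome has a collision, it guesses. Otherwise it takes $X,Y$ to be the rows of $GA,GB$ at the first $N$ occupied outputs. It answers $A$ exactly when $L(X)>L(Y)$. This takes polynomial time, since Newton's identities express $h_N$ through traces of powers.

By Eq. (7), its mean error on input $A$ is at most

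$$2\,\mathbb E[V(X);L(X)\le L(Y)]+O(n^2/m)\le4\,\mathbb E\sqrt{L(X)L(Y)}+4\,\mathbb E(\sqrt V-\sqrt L)^2+O(n^2/m).$$

The proof of Theorem 1 bounds this by $C(1+n^{1/3}\Delta)^{-1/4}$. The same estimate holds on input $B$. ∎

### Proof of Theorem 4

Apply (F6) to $F_t$, for which $\phi(1)=0$. For $0\le s\le1$,

$$\phi(0)+s\phi'(0)\le\phi(s)\le(1-s)\phi(0).$$

By Eq. (20), uniformly for $N-n^{2/3}\le t\le N$,

$$\log\mathbb EZ_t^s=-\tfrac16s(1-s)\log n+O(s). \tag{22}$$

*Limit law.* Put $\sigma_n^2=\frac13\log n$ and $s=y/\sigma_n$. By Eq. (22), the moment generating function of $(F_t+\sigma_n^2/2)/\sigma_n$ converges to $e^{y^2/2}$ for every $y>0$. Convergence on an interval implies convergence in law [20], here to $\mathcal N(0,1)$.

This holds for both $t=N$ and $t=N-\omega$. In Lemma 7, $\eta\le n^{-5}$ with probability tending to one. Hence $\log L$ has the same limit law.

In particular, $L\ge n^{-1/4}$ with probability tending to one. Lemma 6 then implies $V/L\to1$ in probability. Equation (8) gives Eq. (2).

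*Fractional moments.* Fix $s\in(0,1)$. Lemma 7 and Eq. (22) give $\mathbb EL^s\asymp n^{-s(1-s)/6}$. Conditional Jensen gives $\mathbb EV^s\le\mathbb EL^s$.

On the event $V<L/4$, we have $L\le4(\sqrt V-\sqrt L)^2$. Lemma 6 therefore gives

$$\mathbb E[L^s;V<L/4]\le(Cn^{-1/3}\log^4n)^s=o(\mathbb EL^s).$$

Thus $\mathbb EV^s\asymp\mathbb EL^s$, and Eq. (8) gives Eq. (3). ∎
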